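# Admissible summands in vector equilibrium problems: an exact criterion and a stable homotopy obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the weak vector equilibrium problem for a sum $g+h$ on a weakly compact convex set. The spaces are separable Banach spaces, and the ordering cone is closed and solid. We call $g$ admissible if the problem is solvable for every $h$ satisfying Ky Fan's hypotheses, where $h$ may involve an additional variable from a compact convex metrizable set. We characterize admissibility when $g$ vanishes on the diagonal, is cone-convex in the second argument, is norm upper semicontinuous in the first, and is bounded above by a multiple of the distance. We then show that admissibility encodes stable homotopy. For $m\ge3$, every map $\alpha$ from $S^{m-2}$ to a compact polyhedron yields a vector variational inequality with $m$ criteria on a Hilbert ball whose bifunction is admissible exactly when no iterated suspension of $\alpha$ is null-homotopic.

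**Keywords** Vector equilibrium problem · Sum of bifunctions · Brezis pseudomonotonicity · Parametrized fixed points · Stable homotopy

## 1 Introduction

Let $A$ be a convex subset of a Banach space $X$, and let $Y$ be a Banach space ordered by a convex cone $K$ with nonempty interior. Given $f:A\times A\to Y$, the *weak vector equilibrium problem* asks for a point $x\in A$ with

$$\text{(VEP)}\qquad f(x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

For $Y=\mathbb R$ this is the inequality of Ky Fan [8]. It contains optimization problems, variational inequalities and Nash equilibria.

Blum and Oettli [1] proved existence for scalar sums $f=g+h$, with $g$ monotone and $h$ subject to Ky Fan's hypotheses. After work of Kazmi [14], Kassay and Miholca [12] extended their theorem to (VEP) and weakened monotonicity to *$K$-essential quasimonotonicity*:

$$\sum_i\lambda_i\,g\Big(x_i,\sum_j\lambda_jx_j\Big)\notin\operatorname{int}K\quad\text{for all convex combinations.}$$

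Further results on sums appear in [13,17,18]. A second line of work rests on the pseudomonotonicity of Brezis [2,3], a condition on weakly convergent sequences; see [6] for vector versions, [5] for sums, and [21] for its relation to Ky Fan's hypothesis.

All these conditions are sufficient ones. The converse results known to us answer other questions. John [11] and Lassonde [16] characterize proper quasimonotonicity and monotonicity through solvability of the dual (Minty) problem, and Tian [22] characterizes solvability of a single inequality.

Here we keep the hypotheses on $h$ from [1,12] and ask exactly which $g$ can be added to every such $h$. We allow $h$ to couple $x$ with one more variable, as happens in games and in systems, and we call such $g$ *admissible*. We prove two theorems.

Theorem 1 characterizes admissibility by a condition on $g$ alone. Brezis's condition need not hold along every sequence. It has to hold along *one* sequence in each family of points that is produced from the multipliers by a parametrized fixed point equation. The theorem assumes separable Banach spaces, a weakly compact $A$, a closed $K$, and the regularity hypothesis (G) of Sect. 2. This setting is narrower than that of [12], but no monotonicity is assumed. The additional variable is used in the proof of necessity, and we do not claim necessity for perturbations on $A$ alone.

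Theorem 2 shows that the topology in this criterion belongs to the problem itself. For $m\ge3$ and every map $\alpha$ from $S^{m-2}$ to a compact polyhedron, we construct an $\mathbb R^m$-valued bifunction on a Hilbert ball that is admissible if and only if $\alpha$ is stably nontrivial. With five criteria, the Hopf map gives an existence theorem for all $h$, while twice the Hopf map gives a problem without solutions. Consequently the fixed point equations in Theorem 1 cannot be replaced by continuous single-valued families. The same phenomenon occurs in the scalar problem of Blum and Oettli when $g$ is nonsmooth.

Section 2 contains the definitions. Section 3 proves the criterion and applies it to two explicit operators. Section 4 treats Hilbert spaces with finitely many criteria and proves Theorem 2.

## 2 Preliminaries

Throughout, $X$ and $Y$ are separable real Banach spaces, $A\subset X$ is nonempty, convex and weakly compact, $K\ne Y$ is a closed convex cone, and $e\in\operatorname{int}K$. The set of *weights*

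$$\Xi=\{\xi\in Y^*:\ \xi\ge0\text{ on }K,\ \xi e=1\}$$

carries the weak\* topology. We have $v\in K$ iff $\xi v\ge0$ for all $\xi\in\Xi$, and $v\in-\operatorname{int}K$ iff $\xi v<0$ for all $\xi\in\Xi$.

A *convex compactum* is a nonempty compact convex metrizable subset of a Hausdorff locally convex space. Every such set embeds affinely in the Hilbert cube in $\ell^2$. Examples are $\Xi$, closed balls of $X^*$ with the weak\* topology, and $A$ with the weak topology. For the theorems of Schauder, Dugundji and Borsuk we refer to [9].

A map $F$ into $Y$ is *$K$-convex* if $\xi F$ is convex for every $\xi\in\Xi$. It is *$K$-upper semicontinuous* ($K$-usc) if for all $z$ and $\varepsilon>0$ we have $F(z')\in F(z)+\varepsilon e-K$ for $z'$ near $z$. These are equivalent to the notions used in [12].

**Lemma 1**

(i) *If $F$ is $K$-usc, then $(\xi,z)\mapsto\xi F(z)$ is upper semicontinuous and $\{z:F(z)\in-\operatorname{int}K\}$ is open.*

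(ii) *If $F$ is $K$-convex and has no value in $-\operatorname{int}K$, then $\xi F\ge0$ for some $\xi\in\Xi$.*

(iii) *There is a continuous $K$-convex $V:\Xi\to Y$ such that, for each $\xi\in\Xi$, the only minimizer of $\xi V$ is $\xi$.*

*Proof* Part (i) follows from the definition. For (ii), separate $0$ from the open convex set $\operatorname{range}F+\operatorname{int}K$. For (iii), take $(v_k)$ dense in the unit ball of $Y$ and put
$$V(w)=\sum_k2^{-k}\big((wv_k)^2e-2(wv_k)v_k\big).$$
Then $\xi V(w)-\xi V(\xi)=\sum_k2^{-k}(wv_k-\xi v_k)^2$. ∎

**Definition 1** Let $C$ be a convex compactum. We call $h:C\times C\to Y$ a *Ky Fan bifunction* if it is $K$-usc in the first argument, $K$-convex in the second, and zero on the diagonal.

**Definition 2** A bifunction $g:A\times A\to Y$ is *admissible* if, for every convex compactum $B$ and every Ky Fan bifunction $h$ on $A\times B$ (with the weak topology on $A$), there is $(x,b)\in A\times B$ such that

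$$g(x,y)+h\big((x,b),(y,b')\big)\notin-\operatorname{int}K\quad\text{for all }(y,b')\in A\times B.\tag{1}$$

The hypotheses on $g$ in [12, Theorem 1] are unaffected by a dummy variable. That theorem therefore says that every $g$ satisfying them for the weak topology is admissible.

From now on we assume:

**(G)** $g(x,x)=0$, $g(x,\cdot)$ is $K$-convex, $g(\cdot,y)$ is $K$-usc for the norm topology, and there is $L\ge0$ with $L\|y-x\|e-g(x,y)\in K$ for all $x,y\in A$.

Let $P$ be the closed ball of radius $L+1$ in $X^*$, with the weak\* topology, and put
$$\partial g(\xi,x)=\{p\in P:\ \langle p,y-x\rangle\le\xi g(x,y)\text{ for all }y\in A\}.$$

**Definition 3** A sequence $(\xi_i,p_i,x_i)$ in $\Xi\times P\times A$ has the *limit* $(\xi,x,\ell)$ if $\xi_i\to\xi$, $x_i\rightharpoonup x$, and $\langle p_i,y-x_i\rangle\to\ell(y)$ for all $y\in A$. The limit is *regular* if
$$\ell(x)<0\qquad\text{or}\qquad\ell(y)\le\xi g(x,y)\ \text{ for all }y\in A.$$
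Otherwise it is *singular*.

Every sequence has a subsequence with a limit, and $\ell$ is affine and Lipschitz. A limit with $\ell(x)>0$ is singular. For $g(x,y)=\langle Tx,y-x\rangle$ and $p_i=Tx_i$, regularity of all limits is precisely Brezis's pseudomonotonicity on $A$.

**Definition 4** A *scheme* consists of a convex compactum $Q$ and continuous maps
$$\Phi:\Xi\times P\times[0,\infty)\times Q\to Q,\qquad\pi:\Xi\times P\times[0,\infty)\times Q\to(A,\|\cdot\|).$$
Its *limits* are the limits of the sequences $(\xi_i,p_i,x_i)$ for which there are $t_i\to\infty$ and $q_i\in Q$ with
$$q_i=\Phi(\xi_i,p_i,t_i,q_i),\qquad x_i=\pi(\xi_i,p_i,t_i,q_i),\qquad p_i\in\partial g(\xi_i,x_i).$$

## 3 Main results

The criterion rests on two lemmas. The first builds a Galerkin method from a version of Nash's map [19].

**Lemma 2** *If $g$ is not admissible, then some scheme has no regular limit.*

*Proof* Suppose that (1) has no solution. Regard $C=A\times B$ as a subset of $X\times\ell^2$, and write $\hat z$ for the first component of $z\in C$. With the norm topology on $C$, both $C$ and $\Xi\times C$ are Lindelöf spaces. By Lemma 1(i) there are $y_0,y_1,\ldots\in C$ such that:

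(a) for every $z$ there is $j$ with $g(\hat z,\hat y_j)+h(z,y_j)\in-\operatorname{int}K$;

(b) for every $(\xi,z)$ and $\varepsilon>0$ there is $j$ with $\|z-y_j\|<\varepsilon$ and $\xi h(z,y_j)<\varepsilon$.

Consider the polygonal path that is at $y_j$ at time $j$, and let $F_t$ be the convex hull of this path up to time $t$. Let $Q$ be $C$ with its weak topology, embedded affinely in $\ell^2$. Let $r(t,q)$ be the point of $F_t$ nearest to $q$ in that embedding. The sets $F_t$ vary continuously in the Hausdorff metric, and for bounded $t$ they lie in one polytope. Hence $r$ is continuous into the norm topology of $X\times\ell^2$.

Choose continuous functions $w_j\ge0$ on $\Xi\times P\times(C,\|\cdot\|)$ that are positive exactly on the open sets
$$\{(\xi,p,z):\ \langle p,\hat y_j-\hat z\rangle+\xi h(z,y_j)<0\}.$$
With $z=r(t,q)$ and $a_j=(t-j)^+w_j(\xi,p,z)$, define
$$\Phi(\xi,p,t,q)=\frac{z+\sum_ja_jy_j}{1+\sum_ja_j}\in F_t,\qquad\pi(\xi,p,t,q)=\hat z.$$

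At a fixed point we have $q=z$. If some $a_j$ were positive, $z$ would be a convex combination of points where the convex function $y\mapsto\langle p,\hat y-\hat z\rangle+\xi h(z,y)$ is negative. But this function vanishes at $z$. Therefore
$$\langle p,\hat y_j-\hat z\rangle+\xi h(z,y_j)\ge0\quad\text{for all }j<t.$$

Let $(\xi,x,\ell)$ be a limit of the scheme. Along a subsequence the corresponding fixed points converge weakly to some $z$ with $\hat z=x$. Lemma 1(i) gives $\ell(\hat y_j)+\xi h(z,y_j)\ge0$ for all $j$. By (b), $\ell(x)\ge0$. By (a), $\ell(\hat y_j)>\xi g(x,\hat y_j)$ for some $j$. So the limit is singular. ∎

The second lemma turns a scheme into a perturbation. The idea of driving a fixed point off to infinity goes back to Klee [15]. Here the domain is compact, so the perturbation must remain upper semicontinuous at the points reached in the limit.

**Lemma 3** *Suppose that some scheme has no regular limit, and let $V$ be as in Lemma 1(iii). Then (1) has no solution for some $B=\Xi\times B'$ and some $h$ of the form*
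$$h(z,z')=h_0(z,z')\,e+V(w')-V(w),\tag{2}$$
*where $w,w'$ are the $\Xi$-components of $z,z'$ and $h_0$ is a real Ky Fan bifunction.*

*Proof* Let $J$ be a compact interval containing $\langle p,x\rangle$ for all $p\in P$ and $x\in A$. Put
$$C=A\times\Xi\times P\times Q\times J\times[0,1],$$
with points $z=(x,w,p,q,b,s)$. Primes denote the components of $z'$. Let $d$ and $d_A$ be metrics for the compact topologies of $C$ and $A$, and fix $M>L\operatorname{diam}A$.

*Step 1: the part $U=\{s>0\}$.* For $z\in U$, let $\pi_z$ and $\Phi_z$ be the values of $\pi$ and $\Phi$ at $(w,p,1/s-1,q)$, and let $\beta_z=\langle p,\pi_z\rangle$. Regarding $Q$ as a subset of $\ell^2$, put
$$k(z,z')=\langle p',x-\pi_z\rangle-\langle p,x'-\pi_z\rangle+s\big(\|q'-\Phi_z\|-\|q-\Phi_z\|+|b'-\beta_z|-|b-\beta_z|\big).$$
Since $\pi_z$ is norm continuous, $k$ is continuous in $z\in U$. It is convex in $z'$, and $k(z,z)=0$.

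By Lemma 1(i), the set
$$\Sigma=\{z\in U:\ x=\pi_z,\ q=\Phi_z,\ b=\beta_z,\ p\in\partial g(w,x)\}$$
is closed in $U$. We claim that, for $z\in U$,
$$wg(x,x')+k(z,z')\ge0\ \text{ for all }z'\quad\Longrightarrow\quad z\in\Sigma.\tag{3}$$
Take $x'=\pi_z$, $q'=\Phi_z$, $b'=\beta_z$, and $p'$ with $\langle p',x-\pi_z\rangle=-(L+1)\|x-\pi_z\|$. Then (G) gives
$$0\le-\|x-\pi_z\|-s\|q-\Phi_z\|-s|b-\beta_z|.$$
So all three terms vanish. Varying only $x'$ now gives $p\in\partial g(w,x)$, which proves (3).

Define continuous functions on $U$, with the convention $d(z,\emptyset)=1$, by
$$\Delta=d(z,\Sigma)+d_A(x,\pi_z)+|b-\beta_z|,$$
$$\theta=\min\{1,(2-(1-s)\Delta/s)^+\},\qquad c=s-\min\{\Delta,2s\}-M(1-\theta).$$
They satisfy
$$\theta=1\ \text{ if }s=1\text{ or }c\ge0,\qquad\quad c=s>0\ \text{ on }\Sigma.\tag{4}$$
For $z\in U$ put
$$h_0(z,z')=\theta(z)k(z,z')+c(z)(s'-s).$$

*Step 2: the face $s=0$.* Let $\Omega=\overline\Sigma\setminus U$. For $z\in\Omega$ put $\ell_z(y)=\langle p,y\rangle-b$. Then $(w,x,\ell_z)$ is a limit of the scheme, so it is singular. For $s=0$ define
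$$h_0(z,z')=\begin{cases}-Ms',&z\notin\Omega,\\ \max\{-Ms',\,-\ell_z(x')\},&z\in\Omega.\end{cases}$$
Thus $h_0(z,\cdot)$ is convex for every $z\in C$. Also $h_0(z,z)=0$, because $\ell_z(x)\ge0$ on $\Omega$.

*Step 3: upper semicontinuity.* The function $h_0(\cdot,z')$ is continuous on $U$. Its restriction to the face is upper semicontinuous, since $\Omega$ is closed. It remains to consider $z_i\in U$ with $z_i\to z$ and $s_i\to0$. Writing $\theta_i=\theta(z_i)$, we have
$$h_0(z_i,z')=\theta_i\big[\langle p',x_i-\pi_{z_i}\rangle-\langle p_i,x'\rangle+\beta_{z_i}\big]-(1-\theta_i)Ms'+O(s_i).$$
Along a subsequence with $\theta_i=0$, this tends to $-Ms'\le h_0(z,z')$.

Along a subsequence with $\theta_i>0$, we have $\Delta(z_i)\to0$. Hence $z\in\Omega$, $\pi_{z_i}\rightharpoonup x$ and $\beta_{z_i}\to b$. The bracket tends to $-\ell_z(x')$, and the upper limit is again at most $h_0(z,z')$. So $h_0$ is a Ky Fan bifunction, and so is (2).

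*Step 4: there is no solution.* Suppose that $z$ solves (1). By Lemma 1(ii) there is $\xi\in\Xi$ with $\xi g(x,x')+\xi h(z,z')\ge0$ for all $z'$. Since $h_0$ does not depend on $w'$, varying only $w'$ shows that $w$ minimizes $\xi V$. Thus $w=\xi$, and
$$wg(x,x')+h_0(z,z')\ge0\quad\text{for all }z'.\tag{5}$$

If $s=0$ and $z\notin\Omega$, then (5) fails for $x'=x$, $s'=1$. If $z\in\Omega$, singularity provides $x'$ with $\ell_z(x')>wg(x,x')$, and (5) fails for this $x'$ and $s'=1$.

Let $s>0$. Varying only $s'$ gives $c(z)\le0$, and $c(z)=0$ unless $s=1$. By (4), $\theta(z)=1$. Taking $s'=s$ in (5) and using (3), we obtain $z\in\Sigma$. Then $c(z)>0$, a contradiction. ∎

Lemmas 2 and 3 together prove our first main result.

**Theorem 1** *Let $X$, $Y$, $A$, $K$ be as in Sect. 2, and let $g$ satisfy (G). Then $g$ is admissible if and only if every scheme has a regular limit.*

**Remark 1** Every convex compactum is a retract of the Hilbert cube, so $Q$ may always be taken to be that cube. Hence a single set $B$, depending only on $X$, $A$, $\Xi$ and $L$, suffices in Definition 2.

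The criterion simplifies for vector variational inequalities. Suppose that
$$g(x,y)=T(x)(y-x),\tag{6}$$
where $T:A\to\mathcal L(X,Y)$ is bounded and $x\mapsto T(x)v$ is norm continuous for each $v$. Then (G) holds with $L=\sup_{\xi,x}\|\xi T(x)\|$.

A *reduced scheme* is a pair of continuous maps $\Phi(\xi,t,q)$, $\pi(\xi,t,q)$ as in Definition 4, without the variable $p$. Its limits are formed with $p_i=\xi_iT(x_i)$, so that $\ell=\lim\xi_ig(x_i,\cdot)$. We call it *single-valued* if $Q$ is a point. In that case it is just a continuous map $\Xi\times[0,\infty)\to A$.

**Corollary 1** *A bifunction of the form (6) is admissible if and only if every reduced scheme has a regular limit.*

*Proof* A scheme $(\Phi,\pi)$ gives a reduced scheme on $P\times Q$, with fixed point map $(p,q)\mapsto(\xi T(\pi),\Phi)$. The limits of the latter are limits of the former. This proves sufficiency.

Conversely, take a reduced scheme without regular limits. Let $(a_j)_{j\ge1}$ be norm dense in $A$, and put
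$$a=\sum_j2^{-j}a_j,\qquad\tilde\pi=(1-\varepsilon(t))\pi+\varepsilon(t)a.$$
By compactness for bounded $t$, we can choose a continuous $\varepsilon:[0,\infty)\to(0,1)$ tending to $0$ so fast that $g(\tilde\pi,a_j)-g(\pi,a_j)\to0$ as $t\to\infty$, uniformly in $(\xi,q)$, for each $j$. The reduced limits are then unchanged.

Let $x$ be a value of $\tilde\pi$, and let $p\in\partial g(\xi,x)$. The continuous affine function $y\mapsto\xi g(x,y)-\langle p,y-x\rangle$ is nonnegative on $A$ and vanishes at $x$. It therefore vanishes at $a$, hence at every $a_j$, and hence on $A$. So $(\Phi,\tilde\pi)$ has no regular limit in the sense of Definition 4, and Theorem 1 applies. ∎

**Example 1** Let $A$ be the unit ball of $\ell^2$ and $g(x,y)=\langle x,y-x\rangle\,\mu(\|x\|)$, where $\mu:[0,1]\to Y$ is continuous and avoids $-K$. We show that $g$ is admissible.

A partition of unity gives a continuous $\omega:[0,1]\to\Xi$ with $\omega(r)\mu(r)>0$. Given a reduced scheme and $t=i$, Schauder's theorem provides a fixed point of $(\xi,q)\mapsto(\omega(\|\pi\|),\Phi)$. Along a subsequence the resulting points have a limit, $\|x_i\|\to r$, and
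$$\ell(x)=\omega(r)\mu(r)\,(\|x\|^2-r^2).$$
This is negative unless $x_i\to x$ in norm. In both cases the limit is regular.

Now take $K=\mathbb R^2_+$ and $\mu(r)=(\min\{1,4-6r\},\min\{1,6r-2\})$. Then $\mu(1/12)+\mu(1)\in-\operatorname{int}K$. Suitable symmetric weights on $\pm v$ and $\pm v/12$, with $\|v\|=1$, show that $g$ is not $K$-essentially quasimonotone. Moreover, no scalarization $\xi g$ is admissible. Indeed, $\xi\mu(r)<0$ for some $r>0$, and a weakly null path on the sphere of radius $r$ gives $\ell(0)>0$.

**Example 2** Let $Y=\mathbb R$, let $A$ be the ball of radius $R$ in $\ell^2$, and let $T(x)=(x_j-x_j^3)_j$. If $R>1$, the sequence $Re_i$ shows that $T$ is not Brezis pseudomonotone. Nevertheless, (6) is admissible exactly when $R\le\sqrt2$.

If $R>\sqrt2$, join $Re_1,Re_2,\ldots$ by quarter circles. This path is weakly null and satisfies $\langle Tx,x\rangle\le R^2-R^4/2<0$. So all its limits are singular.

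Let $R\le\sqrt2$ and take a reduced scheme. We claim that for some $k$ it produces, at arbitrarily late times, points with $|x_j|\le1$ for all $j\ne k$. Otherwise, from some time $t_0$ on, each of its points has exactly one coordinate of modulus greater than $1$. The index of this coordinate is locally constant, and it takes finitely many values at time $t_0$. By Browder's theorem [4,20], the fixed point set of a continuous map $[t_0,t_1]\times Q\to Q$ contains a connected set meeting both ends. Hence one index recurs at arbitrarily late times, which proves the claim.

Along a weakly convergent sequence of such points, $T$ converges weakly to $Tx$. Fatou's lemma, applied to $\sum_jx_j^2(1-x_j^2)$, gives $\ell\le g(x,\cdot)$.

## 4 The case of Hilbert spaces and finitely many criteria

Let $m\ge3$, $n=m-1$, $Y=\mathbb R^m$, $K=\mathbb R^m_+$ and $e=(1,\ldots,1)$. Coordinates in $Y$ are numbered $0,\ldots,n$, and $\Xi$ is the standard simplex. We write $\mathbb D^N$ for the closed Euclidean unit ball and $\rho$ for the radial retraction onto it.

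Fix a compact polyhedron $Z\subset\mathbb R^k$ and a continuous map $\alpha:S^{n-1}\to Z$. We call $\alpha$ *stably trivial* if one of its iterated suspensions is null-homotopic.

Let $Q$ be a convex compactum. A continuous map $\Phi:\mathbb D^n\times Q\to Q$ *spans* $\alpha$ if there is a continuous map $\psi$ from $\operatorname{Fix}\Phi=\{(u,q):\Phi(u,q)=q\}$ to $Z$ with $\psi(u,q)=\alpha(u)$ whenever $|u|=1$. The next lemma is a form of Dold's correspondence between parametrized fixed points and stable homotopy [7]. We include a proof.

**Lemma 4**

(i) *If some $\Phi$ spans $\alpha$, then $\alpha$ is stably trivial. If $Q$ is a point, then $\alpha$ is null-homotopic.*

(ii) *If the $N$-fold suspension of $\alpha$ is null-homotopic, where $N\ge0$, then $\alpha$ is spanned by a map $\Phi$ with $Q=\mathbb D^N$ and $\Phi=0$ on $S^{n-1}\times Q$.*

*Proof* Let $E$ be the quotient of $Z\times\mathbb D^N$ that collapses each set $Z\times\{q\}$ with $|q|=1$ to a point. This is the join $Z*S^{N-1}$. Up to a homotopy equivalence of its domain, the $N$-fold suspension of $\alpha$ is
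$$\alpha_N:\partial(\mathbb D^n\times\mathbb D^N)\to E,\qquad\alpha_N(u,q)=[\alpha(u),q].$$
Here and below, the first entry is irrelevant when the second has norm $1$.

(ii) Extend $\alpha_N$ to $\Psi:\mathbb D^n\times\mathbb D^N\to E$, and let $\chi$ be the second entry of $\Psi$. Put $\Phi(u,q)=\rho(q-\chi(u,q))$. Then $\Phi=0$ on the boundary, so fixed points satisfy $|q|<1$ and hence $\chi=0$. Take for $\psi$ the first entry of $\Psi$.

(i) The second assertion is immediate. Since $Z$ is an absolute neighborhood retract, $\psi$ extends to an open neighborhood of $\operatorname{Fix}\Phi\cup(S^{n-1}\times Q)$, with $\psi=\alpha(u)$ for $|u|=1$. Therefore every map uniformly close to $\Phi$ also spans $\alpha$. After a Schauder projection and a retraction, we may assume that $Q=\mathbb D^N$ and $|\Phi|\le1/2$.

Extend $\psi$ as above, and choose $\varepsilon\in(0,1/2)$ so that $\psi$ is defined wherever $|q-\Phi(u,q)|\le\varepsilon$. Then
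$$(u,q)\mapsto\big[\psi(u,q),\ \rho\big((q-\Phi(u,q))/\varepsilon\big)\big]$$
is a continuous map $\mathbb D^n\times\mathbb D^N\to E$. Its boundary restriction is homotopic to $\alpha_N$: first deform $\Phi$ linearly to $0$, then $\varepsilon$ to $1$. So $\alpha_N$ is null-homotopic. ∎

We next insert infinitely many copies of $Z$ into the cube $I=[0,1]^n$. For $\nu\in\{1,2,\ldots\}^n$ put
$$c^\nu=(2^{-\nu_1},\ldots,2^{-\nu_n}),\qquad r_\nu=\tfrac14\min_jc^\nu_j,\qquad D_\nu=c^\nu+r_\nu\mathbb D^n.$$
These balls are disjoint and lie in the open cube. Their radii tend to $0$, and they accumulate only at $\partial I$. Let
$$Z_\alpha=\{(su,(1-s)\alpha(u)):|u|=1,\ 0\le s\le1\}\cup(\{0\}\times Z)$$
be the mapping cylinder of $\alpha$, and define the compact set
$$W=\Big\{(\lambda,0):\lambda\in I\setminus\bigcup_\nu\operatorname{int}D_\nu\Big\}\cup\bigcup_\nu\big((c^\nu,0)+r_\nu Z_\alpha\big)\subset\mathbb R^n\times\mathbb R^k.$$

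For $a=(\lambda,\zeta)\in W$, let $\operatorname{top}a$ be the largest $j$ with $\lambda_j>0$, or $0$ if $\lambda=0$. For each $\nu$ there is a continuous map $\psi_\nu:W\to Z$ given by
$$\psi_\nu(\lambda,\zeta)=\alpha\Big(\frac{\lambda-c^\nu}{|\lambda-c^\nu|}\Big)\ \text{ if }\lambda\ne c^\nu,\qquad\psi_\nu(c^\nu,\zeta)=\zeta/r_\nu.\tag{7}$$

Let $X=\mathbb R^{n+k}\times L^2(\mathbb R)^m$, with points $x=(\bar x,x^0,\ldots,x^n)$. Let $v(\tau)$ be the indicator function of $[\tau,\tau+1]$. For $a=(\lambda,\zeta)\in W$ and $t\ge0$ put
$$\Gamma(a,t)=(a,v(\tau_0),\ldots,v(\tau_n)),\qquad\tau_j=\min\Big\{t,\frac1{\lambda_{j+1}+\cdots+\lambda_n}\Big\},$$
where $1/0=\infty$. In particular $\tau_n=t$. Let $A$ be a closed ball containing the range of the continuous map $\Gamma$.

Suppose that $a_i\to a$ and $t_i\to\infty$. Then the component $\Gamma(a_i,t_i)^j$ converges in norm if $j<\operatorname{top}a$. If $j\ge\operatorname{top}a$, it is a weakly null sequence of unit vectors.

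**Lemma 5** *There is a bounded continuous $T:A\to\mathcal L(X,\mathbb R^m)$ with the following properties. Let $g$ be given by (6), and let $(\xi,x,\ell)$ be the limit of a sequence $(\xi_i,\xi_iT(x_i),x_i)$.*

(i) *If the limit is singular, then $\bar x\in W$ and $\xi_{\operatorname{top}\bar x}>0$.*

(ii) *If $x_i=\Gamma(a_i,t_i)$ with $t_i\to\infty$, and $\xi_{\operatorname{top}\bar x}\ge1/m$, then the limit is singular.*

*Proof* For $l=0,1,\ldots$, cover the compact set $\Gamma(W\times[l,l+1])$ by finitely many open balls of radius $1/(l+2)$ with centers in this set. Call these the balls of level $l$. Centers whose levels differ by at least $2$ are at distance at least $\sqrt2$. So the family is locally finite, and the range of $\Gamma$ is closed.

Denote the centers by $o_\beta$. Choose continuous functions $\varphi_\beta\ge0$, supported in the corresponding balls, whose sum $\theta$ is at most $1$ and equals $1$ on the range of $\Gamma$. Put $S(x)=\sum_\beta\varphi_\beta(x)o_\beta$.

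Let $e_0,\ldots,e_n$ be the standard basis of $Y$. Determine $f_0,\ldots,f_n\in Y$ by
$$\sum_{j\ge j_0}(f_j-e)=e_{j_0}-\frac e{2m}\qquad(j_0=0,\ldots,n),$$
and define
$$T(x)y=\langle x,y\rangle e-\sum_{j=0}^n\langle S(x)^j,y^j\rangle f_j.$$

After passing to a subsequence, one of two cases occurs.

In the first case, the levels of the balls containing the $x_i$ are bounded. Then the $S(x_i)$ lie in a bounded finite-dimensional set, and $\ell(x)=-\lim\|x_i-x\|^2$. Either $\ell(x)<0$, or $x_i\to x$ in norm and $\ell=\xi g(x,\cdot)$. So the limit is regular.

In the second case, $x_i$ lies in a ball whose level tends to infinity. Then $\|x_i-\Gamma(a_i,t_i)\|\to0$ for some $a_i\in W$ and $t_i\to\infty$, so $a_i\to\bar x\in W$. Also $\|S(x_i)-\theta(x_i)x_i\|\to0$, and we may assume $\theta(x_i)\to\vartheta\in[0,1]$. With $j_0=\operatorname{top}\bar x$ we obtain $g(x_i,x)\to\sum_{j\ge j_0}(\vartheta f_j-e)$. Hence
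$$\ell(x)=\vartheta\Big(\xi_{j_0}-\frac1{2m}\Big)-(1-\vartheta)(m-j_0).$$
This is negative if $\xi_{j_0}=0$, which proves (i). In (ii) we are in the second case with $\vartheta=1$, so $\ell(x)>0$. ∎

**Theorem 2** *Let $m\ge3$, let $Z$ be a compact polyhedron, and let $\alpha:S^{m-2}\to Z$ be continuous. There are a closed ball $A$ in a separable Hilbert space $X$ and a bounded continuous $T:A\to\mathcal L(X,\mathbb R^m)$ such that, for $K=\mathbb R^m_+$ and $g_\alpha(x,y)=T(x)(y-x)$:*

(i) *$g_\alpha$ is admissible if and only if $\alpha$ is not stably trivial;*

(ii) *every single-valued reduced scheme has a regular limit if and only if $\alpha$ is not null-homotopic.*

*Proof* Take $T$ from Lemma 5. We apply Corollary 1.

*Step 1.* Suppose that the $N$-fold suspension of $\alpha$ is null-homotopic. We construct a reduced scheme with $Q=\mathbb D^N$ and no regular limit. It is single-valued when $N=0$.

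Take $\Phi_0$ and $\psi$ from Lemma 4(ii). Define $\Phi_1:\mathbb D^n\times Q\to Q$ and $\sigma_1:\operatorname{Fix}\Phi_1\to Z_\alpha$ as follows. For $|u|\le1/2$ put
$$\Phi_1(u,q)=\Phi_0(2u,q),\qquad\sigma_1(u,q)=(0,\psi(2u,q)).$$
For $u=\frac{1+s}2u'$ with $|u'|=1$ and $0\le s\le1$, put
$$\Phi_1(u,q)=0,\qquad\sigma_1(u,0)=(su',(1-s)\alpha(u')).$$
Both maps are continuous, and $\sigma_1(u,0)=(u,0)$ for $|u|=1$.

We transplant this pair to every $D_\nu$. For $\lambda=c^\nu+r_\nu u\in D_\nu$ put
$$\Phi_2(\lambda,q)=r_\nu\Phi_1(u,\rho(q/r_\nu)),\qquad\sigma(\lambda,q)=(c^\nu,0)+r_\nu\sigma_1(u,q/r_\nu),$$
where the second formula is used at fixed points of $\Phi_2$. For all other $\lambda\in I$ put $\Phi_2=0$ and $\sigma(\lambda,0)=(\lambda,0)$. Since $r_\nu\to0$, the maps $\Phi_2:I\times Q\to Q$ and $\sigma:\operatorname{Fix}\Phi_2\to W$ are continuous. Since the balls lie in the open cube, $\operatorname{top}\sigma(\lambda,q)$ is the largest $j$ with $\lambda_j>0$, or $0$ if $\lambda=0$.

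Define $\Lambda:\Xi\to I$ by $\Lambda_j(\xi)=(\xi_j-1/m)^+$ for $j=1,\ldots,n$. If $\Lambda(\xi)=0$, then $\xi_0\ge1/m$. Consequently $\xi_{\operatorname{top}a}\ge1/m$ whenever $a=\sigma(\Lambda(\xi),q)$.

Put $\Phi(\xi,t,q)=\Phi_2(\Lambda(\xi),q)$. On the closed fixed point set of $\Phi$ put
$$\pi(\xi,t,q)=\Gamma(\sigma(\Lambda(\xi),q),t),$$
and extend $\pi$ to a continuous map into $A$ by Dugundji's theorem. By compactness, every limit of this scheme has $\bar x=\sigma(\Lambda(\xi),q)$ for some fixed point $q$. By Lemma 5(ii), it is singular.

*Step 2.* Suppose that a reduced scheme $(\Phi,\pi)$ has no regular limit. We show that $\Phi(\cdot,t,\cdot)$ spans $\alpha$ for large $t$, after a suitable identification of $\Xi$ with $\mathbb D^n$. Lemma 4(i) then completes the proof of both assertions.

Let $\Omega$ be the set of all pairs $(\xi,\bar x)$ arising from limits of the scheme. It is compact. By Lemma 5(i),
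$$\Omega\subset\Xi\times W,\qquad\xi_{\operatorname{top}a}>0\ \text{ for all }(\xi,a)\in\Omega.\tag{8}$$
Write $a=(\lambda,\zeta)$, and set $\lambda_0=c_0=1$.

We choose negative powers of two $c_1\ge\cdots\ge c_n$ successively. Suppose that $c_j$ has been chosen, where $0\le j<n$. The set
$$\Omega_j=\{(\xi,a)\in\Omega:\ \xi_j=0,\ \lambda_j\ge c_j\}$$
is compact, and by (8) we have $\operatorname{top}a>j$ on it. So we can choose $c_{j+1}$ with
$$\max_{i>j}\lambda_i>c_{j+1}/c_j\quad\text{on }\Omega_j.\tag{9}$$
Then $c=(c_1,\ldots,c_n)$ is one of the centers $c^\nu$.

Define $u:\Xi\to\mathbb R^n$ by $u_i(\xi)=c_i(\xi_i-\xi_0)$. This affine injection sends the barycenter to $0$. We identify $\Xi$ with $\mathbb D^n$ by a homeomorphism that equals $u/|u|$ on $\partial\Xi$. We claim that
$$\lambda\ne c-s\,u(\xi)\qquad\text{for }(\xi,a)\in\Omega,\ \xi\in\partial\Xi,\ s\ge0.\tag{10}$$

Suppose that equality holds, and let $\xi_j=0$. Then $\lambda_i=c_i(1+s\xi_0-s\xi_i)$ for $i=0,\ldots,n$. Hence $\lambda_j\ge c_j$, and for $i>j$,
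$$\lambda_i\le c_i\lambda_j/c_j\le c_{j+1}/c_j.$$
This contradicts (9) if $j<n$, and (8) if $j=n$. So (10) holds.

By (10), on the part of $\Omega$ over $\partial\Xi$ the segment from $\lambda-c$ to $u(\xi)$ avoids $0$. By (7), on this closed subset the map $(\xi,a)\mapsto\psi_\nu(a)$ is homotopic to $\alpha(u(\xi)/|u(\xi)|)$. The first map is defined on all of $\Omega$. By Borsuk's homotopy extension theorem, the second also extends to $\Omega$.

We thus obtain a continuous map
$$\psi:\Omega\cup(\partial\Xi\times\mathbb R^{n+k})\to Z$$
that equals $\alpha(u(\xi)/|u(\xi)|)$ over $\partial\Xi$. Extend it to an open neighborhood in $\Xi\times\mathbb R^{n+k}$.

Let $\bar\pi$ be the first component of $\pi$. By the definition of $\Omega$, for large $t$ this neighborhood contains $(\xi,\bar\pi(\xi,t,q))$ whenever $\Phi(\xi,t,q)=q$. The map $(\xi,q)\mapsto\psi(\xi,\bar\pi(\xi,t,q))$ shows that $\Phi(\cdot,t,\cdot)$ spans $\alpha$. ∎

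**Example 3** The Hopf map $\eta:S^3\to S^2$ generates $\pi_3(S^2)\cong\mathbb Z$, and its suspensions generate $\pi_{N+3}(S^{N+2})\cong\mathbb Z/2$ for $N\ge1$; see [10]. Take $m=5$, and let $\alpha$ represent $j\eta$. Then $g_\alpha$ is admissible exactly when $j$ is odd, although all these maps induce zero in reduced homology.

For even $j\ne0$, every single-valued reduced scheme has a regular limit, and yet some problem (1) has no solution. So the variable $q$ cannot be removed from the criterion.

We conclude with the scalar setting of Blum and Oettli.

**Corollary 2** *For every $\alpha$ as in Theorem 2 there is a continuous real bifunction $\tilde g_\alpha$, satisfying (G) on a bounded closed convex subset of a separable Hilbert space, that is admissible if and only if $\alpha$ is not stably trivial.*

*Proof* The map $V(w)=|w|^2e-2w$ has the properties in Lemma 1(iii). On $A\times\Xi$ put
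$$\tilde g_\alpha\big((x,w),(x',w')\big)=\max_{0\le j\le n}\big[g_\alpha(x,x')+V(w')-V(w)\big]_j.$$
This bifunction is continuous and satisfies (G). For real $h_0$, the inequality $\tilde g_\alpha+h_0\ge0$ is equivalent to $g_\alpha+h\notin-\operatorname{int}K$, with $h$ given by (2). Hence $\tilde g_\alpha$ is admissible if $g_\alpha$ is. If $g_\alpha$ is not admissible, Lemmas 2 and 3 provide a real Ky Fan bifunction $h_0$ for which this inequality has no solution. The assertion now follows from Theorem 2. ∎
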